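# Halfway to a Tree: Trading Distortion for Gromov Hyperbolicity

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\delta$-hyperbolic metric on $n$ points can be turned into a tree metric by shortening distances by about $2\delta\log_2 n$. A recent tree fitting method first stops part of the way, at a nearby metric of smaller hyperbolicity. We determine what this costs. For every fixed ratio $\eta/\delta<1$, the worst-case distortion needed to reach hyperbolicity $\eta$ is $2(\delta-\eta)\log_2 n\pm O(\delta)$, and a randomized cubic-time algorithm attains it. We then classify the trade-off curves of individual spaces: up to $O(\delta\log\log n)$, they are exactly the non-increasing $(2\log_2 n)$-Lipschitz functions that vanish at $\delta$. As a consequence, the penalized objective of Houedry et al. has a sharp threshold at the weight $1/(2\log_2 n)$, above which wide and deep spurious basins appear. We also show that removing the factor 2 from Gromov's change-of-basepoint lemma costs a distortion of $\Theta(\delta\log\log n)$.

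## 1 Introduction

Gromov hyperbolicity [11] assigns to a metric $d$ a number $\delta(d)\ge0$ that vanishes precisely on tree metrics. It is usually treated as a fixed feature of a dataset. Houedry, Courty, Martin-Baillon, Chapel and Vayer [12] instead optimize it. Given an $n$-point space $(X,d_X)$, their method DeltaZero is derived from the objective

$$\mathcal L_\mu(d')=\mu\,\|d_X-d'\|_\infty+\delta(d'),\tag{1.1}$$

minimized over metrics $d'\le d_X$, which we call *feasible*. They prove a guarantee for the subsequent tree embedding when $\mu\ge 1/(2\log_2(n-2))$, and they show that $\delta$ is not convex [12, Theorem 3.1 and Proposition 3.4].

Objective (1.1) fixes an exchange rate between distortion and hyperbolicity. We ask which exchanges are actually available.

**Problem 1.1 (Partial hyperbolization).** The *trade-off curve* of $X$ is

$$E_X(\eta)=\min\{\|d_X-d'\|_\infty:\ d'\text{ feasible},\ \delta(d')\le\eta\},\qquad \eta\ge0.$$

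How large can $E_X(\eta)$ be, and which functions arise as trade-off curves?

**Approximation by more hyperbolic spaces.** The endpoint $\eta=0$ is well studied. Gromov's bound of about $2\delta\log_2n$ is asymptotically sharp [10, 18]. There are also bounds for doubling spaces [6], a constant-factor approximation of the nearest tree [1], and bounds on the mean error [17, 18]. Positive targets appear in the work of Kolbe and Pandey [13], who count the entries that must change, whatever the size of the changes.

For infinite spaces, Bonk and Schramm [3] embed hyperbolic spaces of bounded growth into rescaled real hyperbolic spaces, and Bonk and Foertsch [2] study the curvature attainable at bounded additive error. Foertsch and Schroeder [8] use Hamming cubes to show that this asymptotic curvature need not be realized by a CAT($-1$) space. To our knowledge, Problem 1.1 has not been studied for $0<\eta<\delta$.

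**Contributions.** We extend Gromov's approximation theorem to every target $\eta$, with the optimal leading term (Theorems 3.1 and 3.3). For fixed $\eta/\delta<1$, the upper and lower bounds differ by an amount independent of $n$. This rests on a version of Bourgain's embedding theorem for powers of a metric in which the logarithmic loss disappears. We then characterize all trade-off curves up to a lower-order error (Theorem 3.4), and locate the weight at which (1.1) acquires wide spurious basins (Theorem 3.5).

Section 2 collects the classical tools. Section 3 states the results, and Section 4 presents the extremal spaces. Proofs are in Appendix A.

## 2 Background on $\delta$-hyperbolicity

Throughout, $\log$ means $\log_2$ and $n\ge4$. As in the metric cone of [12], distinct points may be at distance zero. The feasible set is then compact, so the minimum in Problem 1.1 is attained.

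### 2.1 From Gromov products to chains

The Gromov product is $(x|y)_w=\frac12(d(x,w)+d(y,w)-d(x,y))$. A metric is *$\delta$-hyperbolic at $w$* if

$$(x|z)_w\ge\min\{(x|y)_w,(y|z)_w\}-\delta\quad\text{for all }x,y,z.$$

It is *$\delta$-hyperbolic* if this holds at every $w$, and $\delta(d)$ is the least such $\delta$. An equivalent form is the four-point condition

$$d(x,y)+d(z,w)\le\max\{d(x,z)+d(y,w),\ d(x,w)+d(y,z)\}+2\delta.$$

When two of the four points coincide, this follows from the triangle inequality.

Suppose that $d$ is $\delta$-hyperbolic at $w$, with $\delta>0$. We use three classical facts.

* **Change of basepoint** [11]. The metric $d$ is $2\delta$-hyperbolic.
* **Tree approximation** [10, Ch. 2, Theorem 12]. Some tree metric $d'\le d$ preserves the distances to $w$ and satisfies $\|d-d'\|_\infty\le2\delta\lceil\log(n-2)\rceil$.
* **Frink's inequality** [9]. The function $\rho(x,y)=2^{-(x|y)_w/\delta}$ satisfies $\rho(x,z)\le2\max\{\rho(x,y),\rho(y,z)\}$. Consequently, for every chain $x_0,\dots,x_k$ with $k\ge1$,

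$$\rho(x_0,x_k)\le4\sum_{i=1}^k\rho(x_{i-1},x_i).\tag{2.1}$$

### 2.2 Building $\eta$-hyperbolic spaces

Real hyperbolic space of curvature $-1$ is $(\ln2)$-hyperbolic in every dimension [16, Theorems 4.2 and 5.1]. Hence the half-space $\mathbb R^k\times(0,\infty)$ is $\eta$-hyperbolic for the rescaled distance

$$d_H((u,s),(v,t))=2\eta\log\frac{\sqrt{\|u-v\|^2+(s-t)^2}+\sqrt{\|u-v\|^2+(s+t)^2}}{2\sqrt{st}}.\tag{2.2}$$

We also need to add points without increasing hyperbolicity. The following lemma is a finite form of the known fact that injective hulls preserve the four-point condition [14, Proposition 1.3].

**Lemma 2.1.** *Let $(Y,d)$ be finite and $\eta$-hyperbolic, and let $A\subseteq Y$. Suppose that $r:A\to\mathbb R$ satisfies $r(a)+r(b)\ge d(a,b)$ for all $a,b\in A$, including $a=b$. Then, in time $O(|Y|^2)$, one can add a point $o$ with $d(o,a)\le r(a)$ for all $a\in A$ so that the space remains $\eta$-hyperbolic.*

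## 3 Partial hyperbolization

### 3.1 Reaching a prescribed hyperbolicity

For $\delta>0$ and $\eta\ge0$, put

$$\Lambda=\min\Big\{\log n,\ \frac{\delta}{(\delta-\eta)_+}\Big\},$$

with $\delta/0=\infty$. Like Gromov's theorem, our upper bound needs hyperbolicity at only one point. Its conclusion is the full four-point condition.

**Theorem 3.1.** *Let $(X,d_X)$ have $n$ points and be $\delta$-hyperbolic at $w$. For every $\eta\in[0,\delta]$ there is an $\eta$-hyperbolic metric $d'\le d_X$ such that*

1. *$d'(x,w)=d_X(x,w)$ for all $x\in X$;*
2. *$\|d_X-d'\|_\infty\le 2(\delta-\eta)\log n+2\eta\log\Lambda+22\delta$.*

The construction follows the cone strategy of [3]: exponentiate the Gromov products, embed the result in Euclidean space, and lift it to the half-space. Aiming at $\eta<\delta$ forces us to embed the power $p=\delta/\eta>1$ of a metric, which may violate the triangle inequality. Repairing this and then applying Bourgain's theorem [4] would give distortion $O(n^{p-1}\log n)$. We show that the two losses need not multiply.

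**Proposition 3.2.** *Let $\sigma$ be an $n$-point metric that is positive on distinct points, and let $p\ge1$. There is a map $f$ into a Euclidean space of dimension $O(\log^2n)$ such that*

$$\frac{\sigma(x,y)^p}{D}\le\|f(x)-f(y)\|\le\sigma(x,y)^p,\qquad D=3\cdot64^p\,n^{p-1}\min\Big\{\log n,\frac p{p-1}\Big\}.$$

For fixed $p>1$ this is optimal up to a constant, since a path requires $D\ge(n-1)^{p-1}$. The proof modifies Bourgain's random coordinates. A coordinate that detects balls of $2^j$ points only has to withstand chains of $2^j$ steps, so the Lipschitz constants of the coordinates can be chosen in geometric progression.

> **Algorithm 1** (input: $d_X$, $w$, and $0<\eta\le\delta$)
> 1. Compute the shortest-path metric $\sigma$ of the weights $2^{-(x|y)_w/\delta}$.
> 2. Compute $f$ from Proposition 3.2, with $p=\delta/\eta$.
> 3. Place each $x$ at $\Phi(x)=(f(x),2^{-d_X(x,w)/\eta})$ in the half-space, and add a root $\omega$.
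> 4. Use Lemma 2.1 to add a point $x^*$ near each $\Phi(x)$ so that $x\mapsto x^*$ is non-expansive.
> 5. Return the distances between the points $x^*$.

**Computational complexity.** The algorithm uses two Floyd–Warshall computations, $O(\log^2n)$ coordinates costing $O(n^2)$ each, and $n$ applications of Lemma 2.1. It takes $O(n^3)$ operations on real numbers and succeeds with probability at least $1-1/n$.

### 3.2 Optimality

**Theorem 3.3.** *Let $\delta>0$.*

1. *Some $\delta$-hyperbolic $n$-point space satisfies $E_X(\eta)\ge2(\delta-\eta)\log n-13\delta$ for all $\eta\in[0,\delta]$.*
2. *For every $\eta\in[0,2\delta]$, some $n$-point space that is $\delta$-hyperbolic at one point satisfies*

$$E_X(\eta)\ge2(\delta-\eta)_+\log n+\tfrac12\min\{\eta,2\delta-\eta\}\log\Lambda-20\delta.$$

Thus, under the hypothesis of Theorem 3.1, its second term is also necessary up to a constant factor. For spaces that are $\delta$-hyperbolic at one point, and for fixed $\eta/\delta$ and $n\to\infty$, there are three regimes.

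| Target | Worst-case distortion |
|---|---|
| $0\le\eta<\delta$ | $2(\delta-\eta)\log n\pm O(\delta)$ |
| $\delta\le\eta<2\delta$ | $\Theta(\delta\log\log n)$ |
| $\eta\ge2\delta$ | $0$ |

The first row also holds for $\delta$-hyperbolic spaces. The last row is the change-of-basepoint lemma.

### 3.3 Classification of trade-off curves

Let $\mathcal F_{n,\delta}$ be the set of non-increasing $(2\log n)$-Lipschitz functions $e:[0,\delta]\to\mathbb R$ with $e(\delta)=0$. Their values can be as large as $2\delta\log n$.

**Theorem 3.4.** *Let $n\ge16$, $\delta>0$ and $\xi=\delta(4\log\log n+22)$.*

1. *For every $\delta$-hyperbolic $n$-point space $X$, there is $e\in\mathcal F_{n,\delta}$ with $|E_X-e|\le\xi$ on $[0,\delta]$.*
2. *For every $e\in\mathcal F_{n,\delta}$, there is a $\delta$-hyperbolic $n$-point space $X$ with $|E_X-e|\le\xi$ on $[0,\delta]$.*

Although the worst-case curve is linear, individual curves can be concave or shaped like staircases. For example, take $e(\eta)=2\min\{\delta/100,\delta-\eta\}\log n$. In the corresponding space, reaching hyperbolicity $0.99\,\delta$ costs asymptotically as much as reaching a tree.

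### 3.4 The penalized objective

Call a feasible metric an *$R$-local minimizer* if no feasible metric within $\ell_\infty$ distance $R$ has a smaller value of $\mathcal L_\mu$.

**Theorem 3.5.** *Fix $c>0$, put $\mu=c/(2\log n)$, and let $n$ be sufficiently large.*

1. *If $c<1$, then for every $X$, no feasible $d'$ with $\delta(d')>0$ is an $R$-local minimizer for $R=\delta(d')(4\log\log n+44)/(1-c)$.*
2. *If $c>1$, there is a $1$-hyperbolic $X$ with $\min\mathcal L_\mu\le\frac12+o(1)$ that has an $R$-local minimizer $d^\circ$ with*

$$R=(1/c-o(1))\log n,\qquad\delta(d^\circ)=1-o(1),\qquad\mathcal L_\mu(d^\circ)=1-o(1).$$

*In the second case, every continuous feasible path from $d_X$ to a global minimizer reaches a value of at least $1+\frac{c-1}{2c}-o(1)$.*

The threshold agrees asymptotically with the weight at which the guarantee of [12, Theorem 3.1] begins. Below it, narrow traps can still occur.

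**Proposition 3.6.** *There is an $n$-point space with $\delta(d_X)=1$ such that every feasible $d'$ with $r=\|d_X-d'\|_\infty\le\frac12$ satisfies $\delta(d')\ge1-r/(n-3)$.*

Here $d_X$ is a $\frac12$-local minimizer whenever $\mu\ge1/(n-3)$. The example also shows that trade-off curves need not be Lipschitz with constant $O(\log n)$, so some additive error is unavoidable in Theorem 3.4.

## 4 Extremal examples

**Logarithms and unions.** Let $\tau$ be a metric in which distinct points are at distance at least 2. For $\beta>0$, put $d=2\beta\log\tau$ on distinct points. Since $a+b\le ab$ for $a,b\ge2$, this is a metric. It satisfies

$$d(x,z)\le\max\{d(x,y),d(y,z)\}+2\beta.\tag{4.1}$$

If $\tau$ is Euclidean, Ptolemy's inequality shows that $d$ is also $\beta$-hyperbolic.

The *union* of several spaces places points of different blocks at a common distance $M$, at least as large as every diameter. Suppose that all blocks satisfy (4.1). Then so does the union, which is therefore $\beta$-hyperbolic at any point forming a singleton block.

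If the blocks are moreover $\beta$-hyperbolic, so is the union. Indeed, for a quadruple with exactly three points in one block, the four-point condition is (4.1). If each block contains at most two of its points, the two largest sums equal $2M$.

**Polygons.** Take $n$ equally spaced points on a circle of circumference $4n$, with $\tau$ the chord length and $\beta=\delta$. These spaces give Theorem 3.3(1). We use here and below that a chord is at least half as long as the shorter arc it spans.

**Subdivided cubes.** Take the integer points on the edges of $[0,L]^k$, with $\tau(x,y)=2\|x-y\|_1$ and $\beta=\delta$. These spaces give Theorem 3.3(2).

**Necklaces.** Let $k\ge2$ be an integer, $N=2^k$, $\ell\in[0,k]$ and $\beta>0$. Write $v(t)$ for the exponent of 2 in $t$. Place points $x_0,\dots,x_N=x_0$ in order on a circle, so that the arc from $x_{t-1}$ to $x_t$ has length

$$g_t=4\max\{1,2^{v(t)-\ell}\}.$$

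Let $\tau$ be the chord length and $d=2\beta\log\tau$. The large gaps cap the cost of reaching a tree, while the many small gaps make the first reductions of hyperbolicity expensive.

**Proposition 4.1.** *For all $\eta\ge0$, the necklace satisfies*

$$\big|E_X(\eta)-2\min\{\beta\ell,(\beta-\eta)_+k\}\big|\le2\beta\log k+13\beta.$$

*The upper bound is witnessed by a metric that also satisfies (4.1) with $\eta$ in place of $\beta$.*

Unions of necklaces give all the curves in Theorem 3.4.

## 5 Conclusion and Discussion

To first order, lowering hyperbolicity costs at most $2\log n$ per unit, and this is the only constraint on a trade-off curve besides monotonicity and its endpoint.

Two lower-order questions remain open. For inputs that are hyperbolic at one point, the coefficient of $\eta\log\Lambda$ lies between $\frac12$ and $2$. For inputs satisfying the full four-point condition, we do not know whether this term is needed as $\eta\to\delta$.

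Our constants are not optimized, and they outweigh the gain over Gromov's bound at the dataset sizes of [12]. Theorem 3.5 concerns the exact objective (1.1), and makes no claim about the smoothed, batched objective that DeltaZero minimizes in practice.

## References

[1] R. Agarwala, V. Bafna, M. Farach, M. Paterson, M. Thorup. On the approximability of numerical taxonomy. *SIAM J. Comput.* 28, 1999.

[2] M. Bonk, T. Foertsch. Asymptotic upper curvature bounds in coarse geometry. *Math. Z.* 253, 2006.

[3] M. Bonk, O. Schramm. Embeddings of Gromov hyperbolic spaces. *Geom. Funct. Anal.* 10, 2000.

[4] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.* 52, 1985.

[5] V. Chepoi, F. Dragan, Y. Vaxès. Core congestion is inherent in hyperbolic networks. *SODA*, 2017.

[6] S. Chowdhury, F. Mémoli, Z. Smith. Improved error bounds for tree representations of metric spaces. *NeurIPS*, 2016.

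[7] P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.* 8, 1969.

[8] T. Foertsch, V. Schroeder. Hyperbolicity, CAT($-1$)-spaces and the Ptolemy inequality. *Math. Ann.* 350, 2011.

[9] A. H. Frink. Distance functions and the metrization problem. *Bull. Amer. Math. Soc.* 43, 1937.

[10] É. Ghys, P. de la Harpe (eds.). *Sur les groupes hyperboliques d'après Mikhael Gromov*. Birkhäuser, 1990.

[11] M. Gromov. Hyperbolic groups. In *Essays in Group Theory*, Springer, 1987.

[12] P. Houedry, N. Courty, F. Martin-Baillon, L. Chapel, T. Vayer. Bridging arbitrary and tree metrics via differentiable Gromov hyperbolicity. *NeurIPS*, 2025. arXiv:2505.21073.

[13] B. Kolbe, S. Pandey. Testing hyperbolic metrics optimally. arXiv:2612.35889, 2026.

[14] U. Lang. Injective hulls of certain discrete metric spaces and groups. *J. Topol. Anal.* 5, 2013.

[15] N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica* 15, 1995.

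[16] B. Nica, J. Špakula. Strong hyperbolicity. *Groups Geom. Dyn.* 10, 2016.

[17] J.-H. Yim. A square-root tree-likeness bound from average hyperbolicity. arXiv:2609.18023, 2026.

[18] J.-H. Yim, A. Gilbert. Fitting trees to $\ell_1$-hyperbolic distances. *NeurIPS*, 2023.

## A Proofs of Theoretical Results

### A.1 Proof of Lemma 2.1

Extend $r$ by the value $\operatorname{diam}Y$ outside $A$. Visit each $x\in Y$ once, replacing $r(x)$ by

$$\max\Big\{0,\ \max_{y\ne x}\big(d(x,y)-r(y)\big)\Big\}.$$

Values never increase, and all inequalities $r(x)+r(y)\ge d(x,y)$ persist. An equality, once reached, therefore persists too. At the end, every $x$ has a partner $u$, possibly $x$ itself, with $r(x)=d(x,u)-r(u)$.

It follows that $r(x)\le d(x,y)+d(y,u)-r(u)\le d(x,y)+r(y)$. Hence $d(o,\cdot)=r$ defines a metric extension. Moreover,

$$\begin{aligned}r(x)+d(y,z)&=d(x,u)+d(y,z)-r(u)\\&\le\max\{d(x,y)+d(u,z),\,d(x,z)+d(u,y)\}+2\eta-r(u)\\&\le\max\{d(x,y)+r(z),\,d(x,z)+r(y)\}+2\eta.\end{aligned}$$

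This is the four-point condition for quadruples containing $o$. ∎

### A.2 Proof of Proposition 3.2

The random sets and telescoping radii are those of [4, 15]. The coordinates and their weights are different.

Put $a=p-1$ and $J=\lceil\log n\rceil$. For $1\le j\le J$, let

$$K_j=8\cdot2^{(J+j)/2},\qquad\varepsilon_j=2^j/K_j,$$

so that $\sum_j\varepsilon_j<\frac12$. Let $m$ be the shortest-path metric of the weights $\sigma^p$. Let $A_j$ contain each point independently with probability $2^{-j}$, and define

$$F_j(x)=\min_z\big\{\sigma(z,A_j)^p+K_j^a\,m(z,x)\big\},$$

with $F_j=0$ if $A_j$ is empty. For every outcome,

$$|F_j(x)-F_j(y)|\le K_j^a\,\sigma(x,y)^p.\tag{A.1}$$

**Separating a pair.** Fix $x\ne y$ and put $R=\sigma(x,y)/2$. For $0\le j\le J$, let $s_j\in[0,\infty]$ be the least radius at which the closed balls about $x$ and $y$ both contain at least $2^j$ points. Put $r_j=\min\{s_j,R\}$. Then $r_0=0$ and $r_J=R$.

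Suppose that $r_{j-1}<r_j$. One of the open balls of radius $r_j$, say $B(y,r_j)$, has fewer than $2^j$ points. The closed ball $\bar B(x,r_{j-1})$ has at least $2^{j-1}$ points and is disjoint from it. The event that $A_j$ misses the first ball and meets the second has probability at least $\frac14(1-e^{-1/2})>\frac1{12}$.

On this event, $F_j(x)\le r_{j-1}^p$. To bound $F_j(y)$, take any $z$ and put $s=\min\{\sigma(y,z),r_j\}$. Then $\sigma(z,A_j)\ge r_j-s$.

Take a chain from $y$ to $z$ that realizes $m(y,z)$ and has no repeated points. Stop it at its first exit from $B(y,r_j)$, if there is one. The resulting chain has at most $2^j$ steps and $\sigma$-length at least $s$. Hölder's inequality gives $m(y,z)\ge s^p2^{-ja}$. Therefore

$$\sigma(z,A_j)^p+K_j^am(y,z)\ge(r_j-s)^p+\varepsilon_j^{-a}s^p\ge\frac{r_j^p}{(1+\varepsilon_j)^a}.$$

The last step is convexity of $t^p$, with weights $1/(1+\varepsilon_j)$ and $\varepsilon_j/(1+\varepsilon_j)$. Writing $r_j'=r_j/(1+\varepsilon_j)$, we obtain

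$$|F_j(x)-F_j(y)|\ge\big((r_j')^p-r_{j-1}^p\big)_+.$$

Draw $O(\log n)$ independent copies of each $A_j$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$, each of the at most $n^2J$ events above holds for at least a fraction $\frac1{16}$ of the copies. Fix such a draw, and let $\mathbb E$ denote the average over copies.

Since $r_j-r_j'\le\varepsilon_jR$, the set $U=\bigcup_j[r_{j-1},r_j']$ has measure at least $R/2$. Here reversed intervals are empty. As $t^{p-1}$ is non-decreasing,

$$\sum_j\mathbb E|F_j(x)-F_j(y)|\ge\frac1{16}\int_Upt^{p-1}\,dt\ge\frac1{16}\Big(\frac{\sigma(x,y)}4\Big)^p.\tag{A.2}$$

**Weighting the coordinates.** Put $W=\sum_jK_j^a$. Let $f$ list all copies of all the $F_j$, scaled so that

$$\|f(x)-f(y)\|^2=W^{-1}\sum_jK_j^{-a}\,\mathbb E|F_j(x)-F_j(y)|^2.$$

By (A.1), $\|f(x)-f(y)\|\le\sigma(x,y)^p$. By Cauchy–Schwarz, the left side of (A.2) is at most $W\|f(x)-f(y)\|$. The distortion is thus at most $16\cdot4^pW$. Finally,

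$$W\le(16n)^a\sum_{i=0}^{J-1}2^{-ia/2}\le(16n)^a\min\Big\{J,\,1+\frac2{a\ln2}\Big\}\le3(16n)^a\min\Big\{\log n,\frac pa\Big\},$$

which gives the stated value of $D$. ∎

### A.3 Proof of Theorem 3.1

The case $\eta=0$ is Gromov's theorem. Let $\eta>0$, and put

$$p=\delta/\eta,\qquad h(x)=d_X(x,w),\qquad t_x=2^{-h(x)/\eta},\qquad q(x,y)=2^{-(x|y)_w/\eta}.$$

By (2.1), the metric $\sigma$ of Algorithm 1 satisfies $4^{-p}q\le\sigma^p\le q$ on distinct points. Proposition 3.2 gives, for $x\ne y$,

$$q(x,y)/D'\le\|f(x)-f(y)\|\le q(x,y),\qquad D'=3\cdot256^p\,n^{p-1}\Lambda.$$

**Lifting.** Put $\Phi(x)=(f(x),t_x)$. Half the numerator in (2.2) lies between $\max\{\|u-v\|,s,t\}$ and $\|u-v\|+\max\{s,t\}$. We also have $\max\{t_x,t_y\}\le q(x,y)$ and $q(x,y)/\sqrt{t_xt_y}=2^{d_X(x,y)/(2\eta)}$. Hence

$$d_X(x,y)-2\eta\log D'\le d_H(\Phi x,\Phi y)\le d_X(x,y)+2\eta,\tag{A.3}$$

and $d_H(\Phi x,\Phi y)\ge|h(x)-h(y)|$.

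Add a point $\omega$ at distance $h(x)+\eta$ from each $\Phi(x)$. The preceding bounds give the triangle inequalities. Moreover,

$$d_H(\Phi x,(0,T))-\eta\log T\longrightarrow h(x)\quad\text{as }T\to\infty.$$

The four-point condition for $\omega$ and three points of $\Phi(X)$ follows by passing to this limit, since constants added to all distances from $\omega$ cancel. Thus $\Phi(X)\cup\{\omega\}$ is $\eta$-hyperbolic. Denote its metric, and the extensions below, by $d$.

**Removing the expansion.** Give each point $P$ a label $\pi(P)\in X$ and a slack $s(P)$. The point $\Phi(y)$ has label $y$ and slack $\eta$, while $\omega$ has label $w$ and slack $0$. Then

$$d(P,Q)\le d_X(\pi P,\pi Q)+s(P)+s(Q).\tag{A.4}$$

For each $x\in X$ in turn, apply Lemma 2.1 with $r(P)=d_X(x,\pi P)+s(P)$. Its hypothesis follows from (A.4) and the triangle inequality in $X$. Call the new point $x^*$, and give it label $x$ and slack $0$. Then (A.4) persists.

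The metric $d'(x,y)=d(x^*,y^*)$ is $\eta$-hyperbolic. By (A.4), we have $d'\le d_X$, $d(x^*,\Phi x)\le\eta$ and $d(w^*,\omega)=0$. So $d'(x,w)\ge d(\Phi x,\omega)-\eta=h(x)$, which proves the first claim. By (A.3),

$$\|d_X-d'\|_\infty\le2\eta\log D'+2\eta\le2(\delta-\eta)\log n+2\eta\log\Lambda+22\delta.\qquad∎$$

### A.4 Proof of Theorem 3.3

**Lemma A.1.** *Let $d'$ be an $\eta$-hyperbolic metric, with $\eta>0$, on cyclically ordered points $x_0,\dots,x_N=x_0$. Let four of these points cut the cycle into four closed arcs. There are points $x,y$ on opposite arcs with*

$$d'(x,y)\le2\eta\log\Sigma+5\eta,\qquad\text{where }\ \Sigma=\sum_{t=1}^N2^{d'(x_{t-1},x_t)/(2\eta)}.$$

*Proof.* Call the four points $P_1,\dots,P_4$ in cyclic order, and write $d_{ij}=d'(P_i,P_j)$. Rotate the labels so that $d_{14}+d_{23}\le d_{12}+d_{34}$. Then $d_{13}+d_{24}\le d_{12}+d_{34}+2\eta$.

Let $r_1,r_2,r_3\ge0$ solve $r_i+r_j=d_{ij}$ for $1\le i<j\le3$, and put $r_4=d_{34}-r_3+2\eta$. The two preceding inequalities give $r_1+r_4\ge d_{14}$ and $r_2+r_4\ge d_{24}$. Adding these gives $r_4\ge0$. Lemma 2.1 supplies a point $o$ with $(P_1|P_2)_o=0$ and $(P_3|P_4)_o\le\eta$.

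Let $x$ and $y$ be the points nearest to $o$ on the arcs $P_1P_2$ and $P_3P_4$. Applying (2.1) at $o$ along these arcs gives

$$1\le4\Sigma\,2^{-d'(o,x)/\eta},\qquad\tfrac12\le4\Sigma\,2^{-d'(o,y)/\eta}.$$

The triangle inequality through $o$ finishes the proof. ∎

**Part 1.** Cut the polygon into four arcs of at least $\lfloor n/4\rfloor\ge n/8$ steps each. Points on opposite arcs have $d_X(x,y)\ge2\delta\log(n/4)$. If $d'$ is feasible and $\eta$-hyperbolic with $\eta>0$, then $\Sigma\le n4^{\delta/\eta}$. Lemma A.1 gives

$$\|d_X-d'\|_\infty\ge2(\delta-\eta)\log n-8\delta-5\eta.$$

The case $\eta=0$ follows by letting $\eta\downarrow0$, since $E_X$ is non-increasing.

**Part 2.** If $\Lambda<4^7$, the second term of the claimed bound is at most $7\delta$. The claim then follows from Part 1 when $\eta\le\delta$, and is trivial otherwise.

Assume $\Lambda\ge4^7$, which forces $\eta>0$. Let $J$ be the largest integer with $k:=4^{J+1}\le\Lambda/4$. Then $J\ge5$ and $J\ge\frac12\log\Lambda-3$. Put $L=\lfloor n/4^k\rfloor\ge1$.

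The subdivided cube $Z$ has at most $k2^kL<n$ points. Let $X$ be its union with enough singletons to have $n$ points. It is $\delta$-hyperbolic at each singleton. Let $d'$ be a feasible $\eta$-hyperbolic metric with error $E$. All Gromov products below refer to $d'$.

*Step 1: a center.* Let $V$ be the set of $2^k$ corners. We find a point lying nearly between half of all pairs of corners, as with the cores of [5].

Choose a permutation $\pi$ of $V$ maximizing $\sum_xd'(x,\pi x)$. Duality for the assignment problem gives functions $u,v$ with $u(x)+v(y)\ge d'(x,y)$ and $\sum_x(u(x)+v(x))=\sum_xd'(x,\pi x)$. Then $r=(u+v)/2$ satisfies the hypothesis of Lemma 2.1. Comparing sums shows that $r(x)+r(\pi x)=d'(x,\pi x)$ for every $x$.

The resulting point $o$ has $(x|\pi x)_o=0$, so $\min\{(x|y)_o,(\pi x|y)_o\}\le\eta$ for all $x,y\in V$. For independent uniform corners, it follows that

$$\mathbb P[(x|y)_o\le\eta]\ge\tfrac12.$$

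*Step 2: from diagonals to sides.* This is a probabilistic form of the short-diagonal arguments of [7, 8]. Write $x^S$ for the corner obtained from $x$ by flipping the coordinates in $S$. Let $x$ be uniform, let $S$ contain each coordinate independently with probability $2^{-j}$, and put

$$\alpha_j=\mathbb P\big[(x|x^S)_o\le(j+1)\eta/2\big].$$

Step 1 says that $\alpha_1\ge\frac12$.

Split $S=A\sqcup B$ by fair coins, and consider the quadrilateral $x,x^A,x^S,x^B$. Given $S$ and the coordinates of $x$ outside $S$, the corners $x$ and $x^A$ are independent and identically distributed. Since $x^B=(x^A)^S$, Jensen's inequality shows that both diagonals have product at most $(j+1)\eta/2$ with probability at least $\alpha_j^2$.

The four-point condition can be written as

$$(x|x^S)_o+(x^A|x^B)_o\ge\min\big\{(x|x^A)_o+(x^S|x^B)_o,\ (x|x^B)_o+(x^S|x^A)_o\big\}-\eta.$$

So on that event, some side has product at most $(j+2)\eta/2$. Each side has the distribution defining $\alpha_{j+1}$. Hence $\alpha_j^2\le4\alpha_{j+1}$, and

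$$\alpha_J\ge4\cdot8^{-2^{J-1}}\ge4\exp\big(-\tfrac43\,2^J\big).$$

*Step 3: a path far from the center.* Let $z_0$ be the point of $Z$ nearest to $o$, and let $v_0$ be a corner within $\ell_1$ distance $L$ of $z_0$. At level $J$, the Chernoff and Hoeffding bounds give

$$\mathbb P\big[|S|>2k2^{-J}\big]\le\exp\big(-\tfrac43\,2^J\big),\qquad\mathbb P\big[\|x-v_0\|_1<kL/4\big]\le e^{-k/8}\le\exp\big(-\tfrac43\,2^J\big).$$

We can therefore fix $x,S$ outside both events with $2(x|x^S)_o\le(J+1)\eta$.

A shortest path in $Z$ from $x$ to $x^S$ has at most $2kL2^{-J}\le kL/16$ unit steps. Each of its points $z$ satisfies $\|z-z_0\|_1\ge kL/4-L-kL/16\ge kL/8$. By the choice of $z_0$,

$$2d'(o,z)\ge d'(z,z_0)\ge2\delta\log(kL/4)-E.$$

Thus any two points $z,z'$ of the path satisfy

$$2(z|z')_o\ge2\delta\log(kL/4)-E-d_X(z,z').\tag{A.5}$$

*Step 4: conclusion.* Suppose that $\eta\le\delta$. Consecutive points of the path have $d_X=2\delta$, so (A.5) and (2.1) give

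$$(J+1)\eta\ge2\delta\log(kL/8)-E-2\eta\log(8kL2^{-J}).$$

If $S$ is empty, this follows directly from (A.5). Hence

$$E\ge2(\delta-\eta)\log(kL)+\eta J-13\delta.$$

Since $kL\ge n4^{-k}$ and $4k(\delta-\eta)\le\delta$, we obtain $E\ge2(\delta-\eta)\log n+\frac\eta2\log\Lambda-17\delta$.

If $\delta<\eta\le2\delta$, apply (A.5) directly to $x,x^S$, using $d_X(x,x^S)\le2\delta\log(4kL2^{-J})$. This gives

$$E\ge(2\delta-\eta)J-8\delta-\eta\ge\tfrac12(2\delta-\eta)\log\Lambda-13\delta.\qquad∎$$

### A.5 Proof of Proposition 4.1

If $\eta\ge\beta$, take $d$ itself. Assume $\eta<\beta$.

**Upper bound.** For $0\le i<j<N$, put $b=b(i,j)=\max_{i<t\le j}v(t)\le k-1$. This is the highest binary position at which $i$ and $j$ differ. Therefore $u(x_i,x_j)=2\beta(b-\ell)_+$ defines an ultrametric.

Both arcs between $x_i$ and $x_j$ contain a gap $g_t$ with $v(t)\ge b$, since $v(N)=k$. Hence $u\le d$.

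The interval $(i,j]$ contains at most $2^{b-s}$ integers of valuation $s$, for each $s\le b$. Since $g_t\le4\cdot2^{v(t)}$, we get $\tau(x_i,x_j)\le4k2^b$. It follows that

$$\|d-u\|_\infty\le2\beta\ell+2\beta\log(4k),\qquad\big\|d-\tfrac\eta\beta d\big\|_\infty\le2(\beta-\eta)k+2\beta\log(4k).$$

Both $u$ and $(\eta/\beta)d$ are feasible and $\eta$-hyperbolic, and both satisfy (4.1) with parameter $\eta$. Take the better one.

**Lower bound.** By monotonicity we may assume $\eta>0$. Put $p=\beta/\eta$, and cut the necklace at the multiples of $N/4$. Points on opposite arcs have $d(x,y)\ge2\beta(k-1)$.

At most $2^{k-s}$ integers in $[1,N]$ have valuation $s$. For a feasible $d'$, this gives

$$\Sigma\le\sum_tg_t^p\le4^p\Big(2^k+\sum_{s=0}^k2^{k-s}2^{(s-\ell)p}\Big)\le4^p(k+2)\max\{2^k,2^{(k-\ell)p}\}.$$

By Lemma A.1,

$$E_X(\eta)\ge2\min\{(\beta-\eta)k,\beta\ell\}-2\beta\log(k+2)-11\beta.$$

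Finally, $k+2\le2k$. ∎

### A.6 Proof of Theorem 3.4

**Part 1.** For $\eta<\eta'\le\delta$, apply Theorem 3.1 to a metric attaining $E_X(\eta')$. This gives

$$E_X(\eta)\le E_X(\eta')+2(\eta'-\eta)\log n+\xi.$$

Define

$$e(\eta)=\inf_{\eta'\in[0,\delta]}\big\{E_X(\eta')+2(\eta'-\eta)_+\log n\big\}.$$

This function is non-increasing and $(2\log n)$-Lipschitz, and $e(\delta)=0$. The preceding inequality and the monotonicity of $E_X$ give $E_X-\xi\le e\le E_X$.

**Part 2.** Put $\varphi=e/(2\log n)$, so that $0\le\varphi(\eta)\le\delta-\eta$. Let $k=\lfloor\log(n/\log n)\rfloor\ge2$. For $1\le i\le k$, put

$$\eta_i=i\delta/k,\qquad\beta_i=\eta_i+\varphi(\eta_i)\in(0,\delta],\qquad\ell_i=k\varphi(\eta_i)/\beta_i\in[0,k].$$

The necklaces with parameters $(k,\ell_i,\beta_i)$ have $k2^k\le n$ points in total. Let $X$ be their union, completed with singletons to $n$ points. By Section 4, it is $\delta$-hyperbolic.

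Put $\varphi_i(\eta)=\min\{\varphi(\eta_i),(\beta_i-\eta)_+\}$. Proposition 4.1 gives

$$\big|E_X-2k\max_i\varphi_i\big|\le2\delta\log k+13\delta.$$

For the lower bound, restrict any competitor to a block. For the upper bound, take the union of the witnesses, keeping the same distance $M$ between blocks.

Since $\varphi$ is non-negative, non-increasing and 1-Lipschitz, every $\varphi_i$ is at most $\varphi$. Given $\eta$, choose $i$ with $\eta\le\eta_i\le\eta+\delta/k$. Then $\varphi_i(\eta)=\varphi(\eta_i)\ge\varphi(\eta)-\delta/k$. Hence

$$\big|2k\max_i\varphi_i-e\big|\le2\delta+2\delta(\log n-k)\le2\delta\log\log n+4\delta.$$

The two errors sum to at most $\xi$. ∎

### A.7 Proof of Theorem 3.5

**Part 1.** Put $B=2\log\log n+22$ and $\varepsilon=B/(2(1-c)\log n)$, which is at most 1 for large $n$. Let $\delta'=\delta(d')$. Theorem 3.1 gives a metric $d''\le d'$ with $\delta(d'')\le(1-\varepsilon)\delta'$ and

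$$\|d'-d''\|_\infty\le\delta'(2\varepsilon\log n+B)\le\frac{2B\delta'}{1-c}=R.$$

Moreover,

$$\mathcal L_\mu(d'')-\mathcal L_\mu(d')\le\delta'\Big(c\varepsilon+\frac{cB}{2\log n}-\varepsilon\Big)=-\frac{(1-c)B\delta'}{2\log n}<0.$$

**Part 2.** Apply Theorem 3.4(2) with $\delta=1$ and $e(\eta)=2\min\{\frac1{2c},1-\eta\}\log n$. An optimal tree metric has objective at most $\mu(e(0)+\xi)=\frac12+o(1)$.

Put $R_0=(\log n)/c-2\xi$, and let $d'$ be feasible with $r=\|d_X-d'\|_\infty\le R_0$. If $\delta(d')\le1$, then $e(\delta(d'))\le r+\xi<e(0)$. In all cases, therefore,

$$\delta(d')\ge1-\frac{r+\xi}{2\log n},\qquad\mathcal L_\mu(d')\ge1+\frac{(c-1)r-\xi}{2\log n}.\tag{A.6}$$

Let $d^\circ$ minimize $\mathcal L_\mu$ over the feasible metrics with $r\le R_0$. Since $\mathcal L_\mu(d_X)\le1$, (A.6) places $d^\circ$ within $\xi/(c-1)$ of $d_X$. It is thus an $(R_0-\xi/(c-1))$-local minimizer, and both its hyperbolicity and its objective are $1-o(1)$.

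Every global minimizer has $r>R_0$. A continuous path from $d_X$ to one of them passes through $r=R_0$, where (A.6) gives the stated barrier. ∎

### A.8 Proof of Proposition 3.6

On $\{0,\dots,n-1\}$, start from the distances $|i-j|+4$ for $i\ne j$. Subtract 2 on the pair $\{0,n-1\}$, and subtract 1 on each pair $\{j,j+1\}$ with $1\le j\le n-3$. The result $d_X$ is a metric, because any two distinct pairs lose at most 3 in total.

Consider a quadruple that does not contain both endpoints. Its two largest sums were equal, and each sum has lost at most 2. For a quadruple $0<j<i<n-1$, put $T=n+7+i-j$. Its sums are

$$\begin{aligned}d_X(0,i)+d_X(j,n-1)&=T,\\ d_X(0,j)+d_X(i,n-1)&=T-2(i-j),\\ d_X(0,n-1)+d_X(j,i)&=T-2-\mathbf 1_{i=j+1}.\end{aligned}$$

The second largest is always $T-2$. Hence $\delta(d_X)=1$.

Let $d'$ be feasible with error $r\le\frac12$. When $i=j+1$, the second sum for $d'$ is still at least the third. The four-point condition therefore gives

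$$d'(0,j+1)+d'(j,n-1)-d'(0,j)-d'(j+1,n-1)\le2\delta(d').$$

Sum over $1\le j\le n-3$. The left side telescopes to

$$d'(0,n-2)+d'(1,n-1)-d'(0,1)-d'(n-2,n-1)\ge2(n-3)-2r.$$

Thus $\delta(d')\ge1-r/(n-3)$. ∎
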